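\documentclass{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Vh}{\mathcal{V}_h}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Uh}{\mathcal{U}_h}
\newcommand{\gs}{\nabla_{\Gamma_H}}
\newcommand{\Psp}{\mathcal{P}_h^{\mathrm{sp}}}
\newcommand{\Pt}{\mathcal{P}_h^{\mathrm{temp}}}

\title{A Short Proof of Mosco Convergence for Learned Finite Element
Regularization in Electrocardiographic Imaging}
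\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In electrocardiographic imaging (ECGI), the potential on the heart is inferred
from electrodes on the torso. Haas et al.\ regularized this problem with a
learned Fields-of-Experts (FoE) energy and, for convex potentials, proved Mosco
convergence of its finite element discretization. We give a shorter proof. It
rests on one comparison: up to an error that vanishes uniformly on bounded sets,
the discrete energy is the continuous energy with a single orthogonal projection
inserted. Both Mosco inequalities follow at once. Strong convexity then shows
that the whole sequence of discrete minimizers converges in norm.
\end{abstract}

\section{Introduction}
Every heartbeat produces an electrical field that can be recorded on the skin.
Recovering the epicardial potential from such recordings helps to locate
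arrhythmias, but the torso smooths the signal so strongly that the recovery is
unstable without regularization~\cite{Fr14}. Since reconstructions are computed
on meshes, one needs to know that they approach a mesh-independent limit.

The discretization of variational regularization has been studied for
convex~\cite{Po10} and for learned penalties~\cite{An20}. Belenkin, Hartz, and
Schuster~\cite[Theorem~3.3]{Be22} deduce $\Gamma$-convergence from locally
uniform convergence of the forward operators when the penalty is fixed. In
connection with ECGI, recent work gives rates for total generalized variation
denoising~\cite{Ka26} and learns spatial filters on surfaces~\cite{Ha26b}.

Haas, Grandits, Pinetz, Beiert, Pezzuto, and Effland~\cite{Ha26} introduced a
spatiotemporal FoE regularizer, building on~\cite{Du25,Ro05}. In their scheme,
the geometry, the forward operator, and the penalty all depend on the mesh. Their
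main result is Mosco convergence for convex potentials, together with weak
subsequential convergence of minimizers~\cite[Theorems~2 and~3]{Ha26}. Their
proof, which draws on~\cite{Na24}, is the only one known to us. It follows the
filter responses, the torso potentials, and the energies through two limit
passages each, one weak and one strong. Along the way, it uses compactness of the
temporal filters, an a priori error estimate from~\cite{El13}, and Vitali's
theorem.

In this work, we replace these six limit passages by one uniform comparison of
energies (Lemma~\ref{lem:energy}), which needs none of the three tools. Two
observations make this possible. First, the energy sees the torso potential only
through finitely many electrode averages, and their errors are given by a
one-line identity. Convergence of the torso potentials is therefore never needed.
Second, the error of the temporal interpolation is bounded by the effect of
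shifting the kernel by half a time step, however rough the signal is.

The ingredients are classical. The identity is the Aubin--Nitsche argument in the
form without elliptic regularity used by Schatz and Wang~\cite{Sc96}, and its
dual solution is a lead field in the sense of
electrocardiography~\cite{Mc53,Po18}. The temporal bound is a scaling
argument~\cite{Br08}, and the use of uniform estimates is in the spirit
of~\cite{Be22,Po10}. Beyond textbook facts, we use only the lifting
of~\cite{El13}, which is part of the statement, and the Scott--Zhang
interpolant~\cite{Sc90}. The latter supplies the bounded discrete extension that
the proof in~\cite{Ha26} also requires. Sections~\ref{sec:methods}
and~\ref{sec:fem} recall the model and the scheme of~\cite{Ha26}, and
Section~\ref{sec:conv} contains the proof.

\section{Methods}\label{sec:methods}
We first fix the continuous energy. A norm without subscript is the $L^2$-norm
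over the domain of its argument, and $|\cdot|$ is the Euclidean norm of a vector
or the surface measure of a set.

\subsection{Forward Problem}
The torso $\Omega\subset\R^d$, $d\in\{2,3\}$, and the heart
$\Omega_H\Subset\Omega$ are bounded domains with $C^2$-boundaries $\Gamma$ and
$\Gamma_H$. On $\Omega_0=\Omega\setminus\overline\Omega_H$, the conductivity
$\sigma$ is a measurable symmetric matrix field with eigenvalues in
$[\zeta^{-1},\zeta]$ for some $\zeta\ge1$. Set
\[
a(v,\varphi)=\int_{\Omega_0}\sigma\nabla v\cdot\nabla\varphi\dx\x,
\qquad X=\{\varphi\in H^1(\Omega_0):\varphi|_{\Gamma_H}=0\}.
\]
By the trace theorem, Poincar\'e's inequality on $X$, and the Lax--Milgram
theorem, each $f\in H^1(\Gamma_H)$ determines a unique $v\in H^1(\Omega_0)$ with
\begin{equation}\label{eq:forward}
v|_{\Gamma_H}=f,\qquad a(v,\varphi)=0\quad\forall\varphi\in X,
\end{equation}
and $\norm{v}_{H^1(\Omega_0)}\le C\norm{f}_{H^1(\Gamma_H)}$. The electrodes are
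nonempty open patches $\Sigma_1,\dots,\Sigma_{N_\Sigma}\subset\Gamma$, which
record the averages $\ell_j(v)=|\Sigma_j|^{-1}\int_{\Sigma_j}v\dx S$.

\subsection{Inverse Problem}
Let $\T=(0,\widetilde t)$, $\V=L^2(\T;H^1(\Gamma_H))$, and
$\Y=L^2(\Gamma_H\times\T)$. Solving~\eqref{eq:forward} with $f=u(\cdot,t)$ and
setting $\widetilde A[u]_j(t)=\ell_j(v)$ defines a bounded linear operator
$\widetilde A:\V\to L^2(\T)^{N_\Sigma}$. For data $z\in L^2(\T)^{N_\Sigma}$, the
reconstruction minimizes
\[
\J(u)=\frac1{2N_\Sigma}\norm{\widetilde A[u]-z}^2+R_\theta(u),\qquad u\in\V.
\]

\subsection{Spatiotemporal Regularizer}
Fix $\lambda_\theta,\epsilon_\theta,\epsilon_\omega>0$. Each expert
$i=1,\dots,N_C$ has a parameter $\mu_i>0$ and a compactly supported kernel
$k_i\in L^1(\R)$. With $u$ extended by zero outside $\T$, its response is
\[
L_i[u]=(\epsilon_\theta u,\gs u,K_i[u])\in\Y^{d+2},\qquad
K_i[u](\x,t)=\int_\R k_i(\tau)u(\x,t+\tau)\dx\tau .
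\]
Young's inequality gives $\norm{K_i[u]}\le\norm{k_i}_{L^1}\norm{u}$. For
$\y,\widetilde\y\in\R^{d+2}$, let
\[
\widetilde\phi_i(\y,\widetilde\y)=\frac{\epsilon_\omega}{2}|\y|^2
+\min_{\mathbf w\in\R^{d+2}}
\Big\{\mu_i\norm{\widetilde\y-\mathbf w}_\infty+\frac12|\mathbf w|^2\Big\}.
\]
The convex potentials of~\cite{Ha26} are $\phi_i(\y)=\widetilde\phi_i(\y,\y)$,
and the regularizer is
\[
R_\theta(u)=\lambda_\theta\sum_{i=1}^{N_C}\int_{\Gamma_H\times\T}
\widetilde\phi_i(L_i[u],L_i[u])\dx S\dx t .
\]
The minimum in $\widetilde\phi_i$ is a scaled Moreau envelope of the
$\ell^\infty$-norm. It is convex, nonnegative, $\mu_i$-Lipschitz, and zero at the
origin. By the Cauchy--Schwarz inequality, it follows that
\begin{equation}\label{eq:lip}
Y\mapsto\int_{\Gamma_H\times\T}\widetilde\phi_i(Y)\dx S\dx t
\quad\text{is convex on $\Y^{2d+4}$ and Lipschitz on bounded sets.}
\end{equation}

\section{Finite Element Discretization}\label{sec:fem}
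This section describes the scheme and transfers it to the exact geometry. The
mesh size $h$ runs through a sequence tending to zero and is taken sufficiently
small. Constants $c,C>0$ do not depend on $h$.

\subsection{Space-Time Discretization and Function Spaces}
Let $\Uh$ be shape-regular conforming simplicial meshes approximating $\Omega_0$,
with element diameters at most $h$. The boundary of $\Uh$ consists of two
disjoint surfaces $\Th$ and $\Th^\Gamma$, with vertices on $\Gamma_H$ and
$\Gamma$, respectively, and carries the surface measure $S_h$. The grid
$\mathcal S_h$ divides $\T$ into intervals of equal length $\delta=O(h)$. Writing
$P_1$ for continuous piecewise affine functions, we set
\[
\Vh=P_1(\Th)\otimes P_1(\mathcal S_h),\qquad
X_h=\{\varphi\in P_1(\Uh):\varphi|_{\Th}=0\}.
\]

\subsection{Forward Operator}
Let $a_h(v,\varphi)=\int_{\Uh}\sigma_h\nabla v\cdot\nabla\varphi\dx\x$, where
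$\sigma_h$ is symmetric with eigenvalues in $[c,C]$. For $f\in P_1(\Th)$, the
discrete torso potential $v_h\in P_1(\Uh)$ solves
\begin{equation}\label{eq:forward_h}
v_h|_{\Th}=f,\qquad a_h(v_h,\varphi)=0\quad\forall\varphi\in X_h .
\end{equation}
Let $\ell_{h,j}$ be the $S_h$-average over the discrete electrode
$\Th^{\Sigma_j}\subset\Th^\Gamma$. For $u\in\Vh$, we take $f=u(\cdot,t)$ and put
$\widetilde A_h[u]_j(t)=\ell_{h,j}(v_h)$.

\subsection{Linear Operators in the Regularizer}
The discrete kernel $k_{h,i}$ is affine on each cell of the grid
$\delta\mathbb Z$ and vanishes outside finitely many cells. Substituting it for
$k_i$ defines $K_{h,i}$. For $u\in\Vh$, the function $K_{h,i}[u](\x,\cdot)$ is
the correlation of two piecewise affine functions on the same uniform grid, so it
is continuous and cubic on each cell. Denote by $\gs^h$ the facewise tangential
gradient on $\Th$, by $\Psp$ the $L^2(\Th)$-projection onto $P_1(\Th)$, and by
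$\Pt$ the nodal interpolation onto $P_1(\mathcal S_h)$. The scheme uses the two
responses
\[
L_{h,i}[u]=(\epsilon_\theta u,\gs^hu,K_{h,i}[u]),\qquad
\widetilde L_{h,i}[u]=(\epsilon_\theta u,\Psp\gs^hu,\Pt K_{h,i}[u]).
\]

\subsection{Energy Functionals}
Given data $z_h\in L^2(\T)^{N_\Sigma}$, the energy of $u\in\Vh$ is
\[
\J_h(u)=\frac1{2N_\Sigma}\norm{\widetilde A_h[u]-z_h}^2
+\lambda_\theta\sum_{i=1}^{N_C}\int_{\Th\times\T}
\widetilde\phi_i(L_{h,i}[u],\widetilde L_{h,i}[u])\dx S_h\dx t,
\]
and $\J_h=+\infty$ outside $\Vh$.

\subsection{Geometric Approximation and Lifting}
As in~\cite{Ha26}, the two geometries are related by the homeomorphism
$H_h:\Uh\to\overline\Omega_0$ of~\cite[Section~4]{El13}. It fixes the vertices,
agrees with the closest-point projection on $\partial\Uh$, and is $C^1$ on each
element with
\begin{equation}\label{eq:H}
\norm{DH_h-\mathbf I}_{L^\infty}\le Ch .
\end{equation}
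\emph{From now on, a function $w$ on $\Uh$ or $\partial\Uh$ is identified with
its lift $w\circ H_h^{-1}$.} Thus $\Vh\subset\V$ and $X_h\subset X$, and
convergence in the $\mathcal Z$-topology of~\cite{Ha26} is, by its definition,
convergence in $\V$. From~\eqref{eq:H}, we obtain
\begin{equation}\label{eq:geom}
\mathrm dS_h=\gamma_h\dx S\quad\text{with}\quad|\gamma_h-1|\le Ch,
\qquad |\gs^hu-\gs u|\le Ch|\gs u| .
\end{equation}
The first bound is a change of variables. For the second, the chain rule gives
$\gs^hu=(\mathbf I-\mathbf n\otimes\mathbf n)DH_h^\top\gs u$ on a face with unit
normal $\mathbf n$. Moreover, $|\mathbf n\cdot\gs u|\le Ch|\gs u|$, because
$DH_h$ maps $\mathbf n^\perp$ onto the tangent space of $\Gamma_H$.

Throughout, the discrete data approximate the continuous data:
\begin{gather}
z_h\to z\ \text{ in }L^2(\T)^{N_\Sigma},\qquad
k_{h,i}\to k_i\ \text{ in }L^1(\R),\label{eq:data}\\
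\sigma_h\to\sigma\ \text{ in measure},\qquad
|H_h(\Th^{\Sigma_j})\mathbin{\triangle}\Sigma_j|\to0.\label{eq:cons}
\end{gather}
Here, \eqref{eq:data} is the stated hypothesis of~\cite[Theorem~2]{Ha26}.
Condition~\eqref{eq:cons} spells out the consistency of the conductivity and the
electrodes, which is used there implicitly. In the exact geometry,
\[
a_h(v,\varphi)=\int_{\Omega_0}\widehat\sigma_h\nabla v\cdot\nabla\varphi\dx\x,
\qquad \widehat\sigma_h=\frac{DH_h\,\sigma_h\,DH_h^\top}{|\det DH_h|},
\]
and the density of $\ell_{h,j}$ with respect to $S$ converges to that of $\ell_j$
in $L^2(\Gamma)$ by~\eqref{eq:geom} and~\eqref{eq:cons}. With~\eqref{eq:H} and
the trace theorem, this yields
\begin{equation}\label{eq:coeff}
\widehat\sigma_h\to\sigma\ \text{ boundedly and in measure},\qquad
\norm{\ell_{h,j}-\ell_j}_{H^1(\Omega_0)^*}\to0 .
\end{equation}
Finally, let $P_h$ be the orthogonal projection of $\Y$ onto $\Vh$, applied
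componentwise to vector fields. We record the usual approximation property.

\begin{proposition}[Density]\label{pro:dense}
Every $p\in X$ is the $H^1$-limit of a sequence $p_h\in X_h$, and every $u\in\V$
is the $\V$-limit of a sequence $u_h\in\Vh$. Moreover, $P_hy\to y$ for all
$y\in\Y$.
\end{proposition}
\begin{proof}
Such limits form closed subspaces. It therefore suffices to treat $p=\psi$ with
$\psi|_{\Gamma_H}=0$, and $u=\psi\eta$, where $\psi\in C_c^\infty(\R^d)$ and
$\eta\in C^\infty(\overline\T)$. On the elements of $\Uh$, both the nodal
interpolant $\psi_h$ and $\psi\circ H_h$ differ from $\psi$ by $O(h)$ in $C^1$.
After lifting, $\psi_h\to\psi$ in $H^1(\Omega_0)$ and in $H^1(\Gamma_H)$, and
$\psi_h\in X_h$ if $\psi|_{\Gamma_H}=0$. Take $p_h=\psi_h$ and
$u_h=\psi_h\Pt\eta$. The last claim follows since $\V$ is dense in $\Y$.
\end{proof}

\section{Convergence}\label{sec:conv}
We now prove convergence of the energies and of their minimizers, using the
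following notion from~\cite{Mo69}.

\begin{definition}[Mosco convergence]
The energies $\J_h$ Mosco-converge to $\J$ if
\begin{enumerate}
\item $u_h\rightharpoonup u$ in $\V$ implies
$\J(u)\le\liminf_{h\to0}\J_h(u_h)$ (liminf-inequality), and
\item each $u\in\V$ is the strong limit of some $u_h\in\Vh$ with
$\limsup_{h\to0}\J_h(u_h)\le\J(u)$ (limsup-inequality).
\end{enumerate}
\end{definition}

We compare $\J_h$ with a functional that does not depend on $h$. It arises from
$\J$ by treating the gradient inside the Moreau envelope as a separate variable
$q\in\Y^d$:
\[
\F(u,q)=\frac1{2N_\Sigma}\norm{\widetilde A[u]-z}^2
+\lambda_\theta\sum_{i=1}^{N_C}\int_{\Gamma_H\times\T}
\widetilde\phi_i\big(L_i[u],(\epsilon_\theta u,q,K_i[u])\big)\dx S\dx t .
\]
Then $\J(u)=\F(u,\gs u)$, and $\F$ is convex and continuous on $\V\times\Y^d$
by~\eqref{eq:lip}. Below, $o(1)$ denotes a null sequence that is
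\emph{independent of $u$}. We begin with the operators in the regularizer.

\begin{lemma}\label{lem:operators}
For all $u\in\Vh$ and $i=1,\dots,N_C$,
\[
\norm{L_{h,i}[u]-L_i[u]}
+\norm{\widetilde L_{h,i}[u]-(\epsilon_\theta u,P_h\gs u,K_i[u])}
\le o(1)\norm{u}_\V .
\]
\end{lemma}
\begin{proof}
Drop the index $i$. We have $\norm{\gs^hu-\gs u}\le Ch\norm{u}_\V$
by~\eqref{eq:geom} and $\norm{K_h[u]-K[u]}\le\norm{k_h-k}_{L^1}\norm{u}$ by
Young's inequality. Only $\Psp$ and $\Pt$ remain to be treated.

Let $g=\gs^hu$ and $q=\Psp g\in\Vh^d$. By the definition of $\Psp$, the field
$\gamma_h(q-g)$ is orthogonal to $\Vh^d$ in $\Y^d$, and
$\norm{q-g}\le C\norm{g}$. Hence
\[
\norm{q-P_hg}=\norm{P_h[(1-\gamma_h)(q-g)]}\le Ch\norm{u}_\V .
\]

Every polynomial $r$ of degree at most three satisfies
\[
\norm{r-\Pt r}_{L^2(0,\delta)}\le C\norm{r(\cdot+\delta/2)-r}_{L^2(0,\delta/2)} .
\]
Indeed, a periodic polynomial is constant. On the finite-dimensional space of
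cubics modulo constants, the right side is thus a norm, while the left side is a
seminorm. By scaling, $C$ is independent of $\delta$. Apply this to
$K_h[u](\x,\cdot)$ on each time cell, square, sum, and integrate over $\x$. Since
shifting $K_h[u]$ amounts to shifting its kernel, Young's inequality gives
\[
\norm{K_h[u]-\Pt K_h[u]}\le C\norm{k_h(\cdot-\delta/2)-k_h}_{L^1}\norm{u}.
\]
The $L^1$-norm is at most
$2\norm{k_h-k}_{L^1}+\norm{k(\cdot-\delta/2)-k}_{L^1}$, which tends to zero
by~\eqref{eq:data} and the continuity of translations in $L^1(\R)$.
\end{proof}

The electrode signals obey an estimate of the same kind.

\begin{lemma}\label{lem:forward}
For all $u\in\Vh$, we have
$\norm{\widetilde A_h[u]-\widetilde A[u]}\le o(1)\norm{u}_\V$.
\end{lemma}
\begin{proof}
Let $v$ and $v_h$ solve~\eqref{eq:forward} and~\eqref{eq:forward_h} for the
\emph{same} $f\in P_1(\Th)$, so that $v_h-v\in X$. The Scott--Zhang interpolant
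$I_h:H^1(\Uh)\to P_1(\Uh)$~\cite{Sc90} satisfies
$\norm{\nabla I_hw}\le C\norm{\nabla w}$, with $C$ determined by shape
regularity, and $I_hw=w$ on $\Th$ whenever $w|_{\Th}\in P_1(\Th)$. As $v_h$ has
the least $a_h$-energy among the discrete extensions of $f$, we get
$\norm{\nabla v_h}\le C\norm{\nabla I_hv}\le C\norm{\nabla v}$. Poincar\'e's
inequality for $v_h-v$ then gives
$\norm{v_h}_{H^1(\Omega_0)}\le C\norm{f}_{H^1(\Gamma_H)}$.

Fix an electrode $j$ and define its lead field $p\in X$ by
$a(\varphi,p)=\ell_j(\varphi)$ for all $\varphi\in X$. Choose $p_h\in X_h$ with
$p_h\to p$ by Proposition~\ref{pro:dense}. Since $a(v,p)=0=a_h(v_h,p_h)$,
\[
\ell_j(v_h-v)=a(v_h-v,p)=a(v_h,p)-a_h(v_h,p_h)
=\int_{\Omega_0}\nabla v_h\cdot(\sigma\nabla p-\widehat\sigma_h\nabla p_h)\dx\x .
\]
Consequently,
\[
|\ell_{h,j}(v_h)-\ell_j(v)|\le
C\big(\norm{\ell_{h,j}-\ell_j}_{H^1(\Omega_0)^*}
+\norm{\sigma\nabla p-\widehat\sigma_h\nabla p_h}\big)\norm{f}_{H^1(\Gamma_H)} .
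\]
The bracket does not depend on $f$, and it tends to zero by~\eqref{eq:coeff},
$p_h\to p$, and dominated convergence. Take $f=u(\cdot,t)$, square, integrate
over $\T$, and sum over $j$.
\end{proof}

Together, the two estimates give the comparison of the energies.

\begin{lemma}\label{lem:energy}
If $u_h\in\Vh$ is bounded in $\V$, then $\J_h(u_h)-\F(u_h,P_h\gs u_h)\to0$.
\end{lemma}
\begin{proof}
The residual and the arguments of $\widetilde\phi_i$ in $\F(u_h,P_h\gs u_h)$ are
bounded in $L^2$. By Lemmas~\ref{lem:operators} and~\ref{lem:forward}
and~\eqref{eq:data}, their $L^2$-distance to their counterparts in $\J_h(u_h)$
tends to zero. The squared norm and the functionals~\eqref{eq:lip} are Lipschitz
on bounded sets, so the claim holds with $\mathrm dS$ in place of $\mathrm dS_h$.
Since $\widetilde\phi_i\ge0$, restoring $\mathrm dS_h$ multiplies these bounded
integrals by $1+O(h)$.
\end{proof}

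The main result is now a statement about the projections $P_h$ alone.

\begin{theorem}[Mosco convergence]\label{th:mosco}
Under~\eqref{eq:data} and~\eqref{eq:cons}, the energies $\J_h$ Mosco-converge
to~$\J$.
\end{theorem}
\begin{proof}
(\emph{liminf-inequality}) Let $u_h\rightharpoonup u$ in $\V$. Discarding terms
of infinite energy, we may assume $u_h\in\Vh$. For each $y\in\Y^d$, we have
$P_hy\to y$ and hence
\[
(P_h\gs u_h,y)_{\Y^d}=(\gs u_h,P_hy)_{\Y^d}\to(\gs u,y)_{\Y^d}.
\]
Thus $(u_h,P_h\gs u_h)\rightharpoonup(u,\gs u)$. Being convex and continuous,
$\F$ is weakly lower semicontinuous, and Lemma~\ref{lem:energy} yields
\[
\J(u)=\F(u,\gs u)\le\liminf_{h\to0}\F(u_h,P_h\gs u_h)=\liminf_{h\to0}\J_h(u_h).
\]

(\emph{limsup-inequality}) Given $u\in\V$, take $u_h\in\Vh$ with $u_h\to u$ from
Proposition~\ref{pro:dense}. Then $P_h\gs u_h\to\gs u$ in $\Y^d$, so
$\J_h(u_h)\to\J(u)$ by the continuity of $\F$ and Lemma~\ref{lem:energy}.
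\end{proof}

The standard strong convexity argument now gives~\cite[Theorem~3]{Ha26} in a
stronger form.

\begin{theorem}[Convergence of minimizers]
Under~\eqref{eq:data} and~\eqref{eq:cons}, the energies $\J_h$ and $\J$ have
unique minimizers $u_h^*$ and $u^*$. The whole sequence $u_h^*$ converges to
$u^*$ strongly in $\V$, and $\min\J_h\to\min\J$.
\end{theorem}
\begin{proof}
On $\Vh$, the energy $\J_h$ is the sum of a nonnegative continuous convex
function and the quadratic form
\[
Q_h(u)=\frac{\lambda_\theta\epsilon_\omega}2\sum_{i=1}^{N_C}
\int_{\Th\times\T}|L_{h,i}[u]|^2\dx S_h\dx t\ge c\norm{u}_\V^2,
\]
where the bound follows from~\eqref{eq:geom}. The energy $\J$ splits in the same
way on $\V$, so both have unique minimizers. Let $u_h\to u^*$ with
$\J_h(u_h)\to\J(u^*)$, as constructed above. By minimality and convexity,
\[
\J_h(u_h^*)\le\J_h\Big(\frac{u_h+u_h^*}2\Big)
\le\frac12\J_h(u_h)+\frac12\J_h(u_h^*)-\frac14Q_h(u_h-u_h^*),
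\]
and therefore
\begin{equation}\label{eq:gap}
\frac c2\norm{u_h-u_h^*}_\V^2\le\J_h(u_h)-\J_h(u_h^*).
\end{equation}
As $\J_h\ge0$, the sequence $u_h^*$ is bounded. Apply the liminf-inequality along
a weakly convergent subsequence that realizes $\liminf\J_h(u_h^*)$. This gives
$\liminf\J_h(u_h^*)\ge\min\J=\lim\J_h(u_h)$. Both sides of~\eqref{eq:gap} thus
tend to zero, which proves both claims.
\end{proof}

\begin{remark}
The projection in Lemma~\ref{lem:energy} cannot be omitted. Let $\Gamma_H$ be a
circle and $\Th$ a regular polygon with an even number of edges of length
$e\le h$. Let $u_h$ be constant in time with alternating nodal values $\pm e$.
Then $|\gs^hu_h|=2$, but the gradients on adjacent edges cancel up to $O(e)$, so
$\norm{\Psp\gs^hu_h}=O(e)$. The Moreau terms tend to zero in $\J_h(u_h)$ and stay
bounded away from zero in $\J(u_h)$.
\end{remark}

\section{Conclusion}
On bounded sets, the errors due to the geometry, the forward solver, the kernels,
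and the temporal interpolation vanish uniformly. Only the projection of the
gradient remains, and it preserves both weak and strong limits. This proves the
convergence theorems of~\cite{Ha26} for bounded measurable conductivities,
integrable kernels, and meshes that need be neither nested nor quasi-uniform. As
in that work, the theorems concern convex potentials and exactly integrated
energies. They do not cover the nonconvex potentials or the mass lumping used in
its experiments.

\end{document}
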